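# How Many Bits Does the KV Cache Need? The Minimax Rate of Attention-Aware Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Attention-aware transform coding assigns bits to the key-value (KV) cache using a distortion formula derived for small, independent quantization noise. This leaves open how many bits a cache actually requires. We answer this question to leading order, with no noise model, no bound on the keys and no restriction on the compression method. For $T$ tokens with bounded values, head dimensions at least $\log_2T$, and small mean squared output distortion $D\ge1/T$, the minimax cost is
$$
\tfrac12\log_2\log_2T+\log_2\tfrac1D\ \text{ bits per key channel},\qquad \tfrac12\log_2\tfrac1D\ \text{ bits per value channel}.
$$
Both the upper and the lower bound hold for every query distribution satisfying a density condition. This includes all centered log-concave distributions and all bounded distributions smoothed by Gaussian noise of comparable scale. Keys therefore need twice the bits of values, plus a term that is doubly logarithmic in the context length. No quantizer that treats tokens separately attains this rate.

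## I. Introduction

Classical quantization theory has two parts. Transform coding supplies a design: decorrelate the signal and allocate bits by reverse waterfilling [2]. Rate-distortion theory supplies a limit that no code can beat [3]. Together they tell us when the search for better codes can stop.

For the KV cache of a transformer, Laus, Mayrink Verdun, Wang, Calmon and Krahmer [1] developed the first part. They measure distortion at the attention output and expand it to second order under a white-noise model. Their method, Attention-Aware Transform Coding (AATC), minimizes the channel-dependent factors of this expansion. They leave token-dependent allocation aside, and they ask for guarantees that do not rely on independence across tokens.

This paper supplies the second part. We keep the output distortion of [1] and its premise that the query statistics are known from calibration. We then ask how many bits are needed to reach distortion $D$ on *every* cache.

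The difficulty is that attention can be arbitrarily sharp. A fixed relative error in the keys then causes arbitrarily large errors in the logits, and a small-noise expansion gives no control. Keys can also cluster at many scales, so that tiny differences decide the output. We show that neither effect makes the cost unbounded.

The contributions are the following.

- We determine the minimax number of bits up to lower-order terms (Theorem 1). The leading terms are the same for every query distribution in a broad class.
- We construct a code that attains them. It quantizes differences of keys along a spanning tree, with a step size that varies across tokens, and it decodes to an ordinary cache (Theorem 2).
- We prove the matching converse against arbitrary data structures, including eviction, merging, low-rank projection and learned summaries.
- We show that quantizing tokens separately cannot attain the rate, and that the query covariance alone does not determine it (Propositions 1 and 2).

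## II. Related Work

### A. KV Cache Compression

KIVI [4] and KVQuant [5] are scalar quantizers adapted to the statistics of the cache. TurboQuant [6] has near-optimal guarantees for individual vectors and inner products. AATC [1] and RDKV [7] apply reverse waterfilling to attention-weighted surrogates of the output error. KVTuner [8] finds that keys generally need more precision than values. These works do not give a converse for the attention output.

### B. Theoretical Analyses of KV Cache Compression

Haris and Onak [9] prove that worst-case queries require $\Omega(Td)$ bits. Nearly tight coreset and space bounds are known when the logits are bounded [10]–[12]. Those upper bounds grow exponentially with the logit bound and give no compression for sufficiently sharp attention.

Closest to our formulation, Haverbeck et al. [13] study the same mean squared distortion and assume only bounded values. They count retained tokens, each kept at unlimited precision, whereas we count bits. Ordentlich and Polyanskiy [14] find optimal quantization rates for matrix products, which corresponds to attention before the softmax.

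For unbounded keys, the standard counting of sign patterns (see, e.g., [15]) gives $O(\log(T/D))$ bits per channel. Such a factor $\log T$ is unavoidable in distribution-free bounds for polytopes [16]. We reduce this dependence on $T$ exponentially and find the leading constants.

### C. Signal Quantization and Convex Geometry

Several classical ideas enter the proofs. We describe a halfspace by its first moments, following Chow [18], and bound volumes through the Jacobian of a gradient map, as in Klartag [19]. Coding displacements within a hierarchical clustering follows Indyk and Wagner [20]. Screening candidates against a random sample follows Clarkson and Shor [21]. Our hard caches implement decision lists [22]. The factor $\sqrt{\log T}$ has a precedent in Nazarov's bound on the Gaussian surface area of a polytope with $T$ facets (see [17]).

## III. Preliminaries

We write $\log=\log_2$. The letters $C,c$ denote positive absolute constants that may change between occurrences. The unit ball is $\mathbb B$, and in $\mathbb R^d$ we have $\operatorname{vol}(r\mathbb B)\le(r\sqrt{2\pi e/d})^d$.

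### A. Attention and the KV Cache

A cache consists of keys $K=(k_1,\dots,k_T)$ in $\mathbb R^d$ and values $v_1,\dots,v_T$ in $\mathbb R^{d_v}$. A query $q$ produces
$$
a_i(q)=\frac{e^{k_i\cdot q}}{\sum_je^{k_j\cdot q}},\qquad o(q)=\sum_ia_i(q)v_i .
$$
The temperature is absorbed into the keys and the output projection into the values. We normalize $\|v_i\|\le1$. **The keys are arbitrary.**

### B. Codes for the KV Cache

**Definition 1 (Minimax cache size).** Fix a query distribution $\mu$. A $B$-bit code is a family of at most $2^B$ measurable functions $\hat o:\mathbb R^d\to\mathbb R^{d_v}$, called codewords. It has distortion $D$ if, for every cache, some codeword satisfies
$$
\mathbb E_{q\sim\mu}\|o(q)-\hat o(q)\|^2\le D .
$$
The least such $B$ is denoted $B^\star(D)$.

### C. Gaussian Tools

Let $\xi\sim N(0,I_d)$. We use three standard facts [23], [24].

- *Urysohn's inequality.* A bounded convex set $Z$ satisfies $\operatorname{vol}Z\le\big(\mathbb E\sup_{z\in Z}\xi\cdot z\,/\,\mathbb E\|\xi\|\big)^d\operatorname{vol}\mathbb B$.
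- *Sudakov's inequality.* If $y_1,\dots,y_n$ are $r$-separated, then $\mathbb E\max_j\xi\cdot y_j\ge cr\sqrt{\log n}$.
- *Concentration.* If $f$ is $Y$-Lipschitz, then $\operatorname{Var}f(\xi)\le Y^2$ and $\mathbb Ee^{t(f(\xi)-\mathbb Ef(\xi))}\le e^{t^2Y^2/2}$ for all real $t$.

## IV. The Minimax Rate Formula for KV Cache Compression

### A. Derivation of the Rate Formula

Throughout the paper,
$$
T\ge16,\qquad d,d_v\ge\log T,\qquad \frac1T\le D\le\frac12,\qquad b:=\log\frac{\sqrt{\log T}}{D}.
$$
In particular, $2\le b\le2\log T$. The only statistical assumption concerns the queries.

**Assumption 1 (Spread queries).** After an invertible linear change of the query coordinates, $\mu\ge(1-D/8)\mu'$. Here $\mu'$ is a probability measure on $\sqrt d\,\mathbb B$ with density at most $2^{\gamma d}$, for some $\gamma\ge0$.

The keys can absorb the change of coordinates, so we take it to be the identity.

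**Remark 1 (Examples).** The density may be exponentially large, and no independence, symmetry or unimodality is needed.

(i) Let $q=q_0+\sigma\xi$, where $q_0$ has any distribution on $\sqrt d\,\mathbb B$, $\xi$ is an independent standard Gaussian vector, and $\sigma\le1$. Truncating at radius $C\sqrt d$ and rescaling gives $\gamma=\log(1/\sigma)+C$. This covers any smoothed calibration set.

(ii) Let $\mu$ be log-concave with mean $m$ and covariance $\Sigma\succ0$, where $m^\top\Sigma^{-1}m\le2^d$. Normalize $\mathbb Eqq^\top=I$, so that $\det\Sigma\ge(1+2^d)^{-1}$. The slicing theorem [25] bounds the density by $C^d(\det\Sigma)^{-1/2}$. Borell's lemma [23] gives $\|q\|\le C\sqrt d\ln(8/D)$ with probability at least $1-D/8$. Hence $\gamma\le C\log b$.

**Theorem 1 (Minimax rate of attention).** *For every $\mu$ satisfying Assumption 1,*
$$
\frac{B^\star(D)}{T}=d\,b_K+d_v\,b_V+R, \tag{1}
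$$
*where*
$$
b_K=\frac12\log\log T+\log\frac1D,\qquad b_V=\frac12\log\frac1D,\qquad |R|\le C(d+d_v)(\log b+\gamma+Db).
$$

**Remark 2 (Remainder term).** Note that $b_K=b$. If $d_v=O(d)$, $\gamma=o(b)$ and $D\to0$, then $B^\star(D)=(1+o(1))\,T(db_K+d_vb_V)$. The term $Db$ occurs only in the lower bound. It accounts for eviction: dropping the $cDT$ least attended tokens costs distortion $O(D)$.

*Proof sketch.* Sampling a token from the softmax amounts to finding the largest of $T$ randomly perturbed scores. A code therefore has to preserve the comparisons that determine this winner.

Lemma 1 bounds the cost of describing one key difference well enough for the queries on which the two tokens are compared. A minimum spanning tree lets $T-1$ such descriptions serve all pairs. We first spend about $\frac12\log\log T$ bits per channel to reduce each query to a short list of candidates. We then spend about $\log(1/D)$ bits to find the winner within the list.

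For the converse, we build random caches in which every token wins on a region with much mass near its boundary. Lemma 1 shows that an accurate description of this region nearly determines the key. The full proofs are in Appendices A and B.

### B. Interpretation of the Rate Formula

*a) Keys and values.* The code attaining (1) stores keys and values separately. The separation obtained in [1] under white noise is thus optimal to leading order among all codes. The budgets, however, are unequal:
$$
b_K=2b_V+\tfrac12\log\log T .
$$

*b) The white-noise law.* For a fixed cache, the white-noise model predicts that each additional key bit divides the key distortion by four. Uniformly over caches, it divides it only by two. Under sharp attention, a small key error changes the winner with probability proportional to that error, and each such change costs a constant.

*c) Context length.* Squaring $T$ adds half a bit to $b_K$ and nothing to $b_V$. The key norms, the temperature and the query covariance do not appear in (1).

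## V. An Optimal Code: Quantizing the Comparisons of Attention

**Theorem 2 (Key codebook).** *There is a set $\mathcal K$ of key matrices with $\log|\mathcal K|\le Td\,(b+C(\log b+\gamma))$ and the following property. For every $K$, some $\hat K\in\mathcal K$ has attention weights $\hat a$ satisfying*
$$
\mathbb E_{q\sim\mu'}\,\tfrac12\|a(q)-\hat a(q)\|_1\le D/32 .
$$

Let $g_1,\dots,g_T$ be independent standard Gumbel variables, independent of $q\sim\mu'$. Put
$$
x=(q,g),\qquad s_i(x)=k_i\cdot q+g_i,\qquad I(x)=\arg\max_is_i(x).
$$
Ties have probability zero, and the Gumbel-max identity gives $\mathbb P(I=i\mid q)=a_i(q)$. In this section, $\mathbb P$ and $\mathbb E$ refer to $x$. We set $\varepsilon=2^{-11}D$, so that $\varepsilon\ge T^{-4}$.

The encoder sends several messages. An object is *shared* if it is determined by $\mu'$, the parameters and the earlier messages. Sending $n$ bits means choosing among at most $2^n$ shared alternatives.

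### A. Step 1: One Key Difference

**Lemma 1 (Covering).** *Let $\nu$ be a measure of total mass $W$ on pairs $(q,h)\in\sqrt d\,\mathbb B\times\mathbb R$, whose $q$-marginal has density at most $2^{\gamma d}$. For $\tau>0$ define*
$$
\lambda(u)=\int e^{-|u\cdot q+h|/\tau}\,d\nu,\qquad r(u)=\nu(u\cdot q+h>0).
$$
*For $\ell>0$ and $\kappa\ge1$, the set $\{u:\lambda(u)\ge\ell,\ r(u)\le\kappa\lambda(u)\}$ can be covered by at most*
$$
\ell^{-2}\Big(C4^\gamma\kappa\sqrt{\ln(e+W/\ell)}\Big)^d
$$
*balls of radius $\tau$.*

For $u=k_i-k_j$, the quantity $r$ measures how often token $i$ beats token $j$, and $\lambda$ measures how often they nearly tie. The bound involves neither $\|u\|$ nor $\tau$.

### B. Step 2: Allocation Along a Spanning Tree

The next lemma is needed only to transmit the exponents of the step sizes.

**Lemma 2 (Finite dynamic range).** *There is a shared power of two $\bar\rho\ge4$, with $\log\log\bar\rho\le Cd(1+\gamma)$, such that every $K$ can be replaced by keys of norm at most $\bar\rho/2$ while changing $I$ with probability at most $\varepsilon$.*

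Lemmas 3–5 assume that this replacement has been made.

**Lemma 3 (Tree code).** *Let a token set $A$, weights $w_{ij}(x)\in[0,T^3]$ for distinct $i,j\in A$, and numbers $\kappa\ge1$, $\delta\ge T^{-4}$, $\eta\in(0,1]$ be shared. Put $W=\mathbb E\sum w_{ij}$, and suppose that $\mathbb E\sum w_{ij}\mathbf 1\{s_i>s_j\}\le\kappa\delta$. With*
$$
|A|\,d\,\Big[\log\kappa+\tfrac12\log\ln(e+W/\delta)+\log\tfrac1\eta+C(1+\gamma)\Big]
$$
*bits, the encoder can send deterministic scales $\rho_{ij}=\rho_{ji}>0$ and randomly rounded keys $\hat k_i$ with two properties. First,*
$$
\mathbb E\sum w_{ij}\,e^{-|s_i-s_j|/\rho_{ij}}\le3\delta . \tag{2}
$$
*Second, write $\hat s_i=\hat k_i\cdot q+g_i$ and $z_i=\hat s_i-s_i$. For every $x$, every pair and every real $t$,*
$$
\mathbb E_{\rm round}\,e^{t(z_i-z_j)}\le e^{t^2\eta^2\rho_{ij}^2/2}. \tag{3}
$$

### C. Step 3: Screening and Selection

A *list* is a measurable map $x\mapsto S(x)\subseteq[T]$.

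**Lemma 4 (Selection).** *Let a list $S(x)\subseteq A$ and a weight $\omega(x)\in[0,T^3]$ be shared. Suppose that $\mathbb E\,\omega|S|^2\le\kappa\delta$, with $A,\kappa,\delta$ as in Lemma 3. With*
$$
|A|\,d\,\big[\log\kappa+\tfrac12\log\ln(e+\kappa)+C(1+\gamma)\big]
$$
*bits, the encoder can send a rule $J(x)\in S(x)$, defined when $S(x)\neq\emptyset$, such that*
$$
\mathbb E\,\omega\,\mathbf 1\{S\ne\emptyset,\ J\ne\arg\max\nolimits_{i\in S}s_i\}\le5\delta .
$$

**Lemma 5 (Screening).** *Let $S$ be a shared list with $\mathbb E|S|\le L$, where $L\ge1$ is shared, and put $m=\log(L/\varepsilon)$. With $Td\,[\frac12\log m+C(\log b+\gamma)]$ bits, the encoder can send a list $S'\subseteq S$ such that*
$$
\mathbb P(I\in S\setminus S')\le4\varepsilon,\qquad \mathbb E|S'|\le Cm,\qquad \mathbb E|S'|^2\le CLm .
$$

The complete code is as follows.

> **Algorithm 1: Coding a cache**
>
> 1. Bound the dynamic range of the keys (Lemma 2).
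> 2. Starting from $S_0=[T]$, screen three times to obtain $S_1\supseteq S_2\supseteq S_3$ (Lemma 5).
> 3. Send a rule that selects the winner within $S_3$ (Lemma 4).
> 4. Round each value to a fixed $\sqrt{D/8}$-net of the unit ball.
> 5. Decode the keys as one fixed key matrix that produces the same messages in lines 2 and 3.

## VI. Comparison with Transform Coding

Outside its full-precision window, AATC applies the same finite-precision map to every token, and it allocates bits from second moments. The following propositions show the limits of these two choices.

**Proposition 1 (Token-wise quantizers).** *Let $\mu=N(0,I_d)$ and let $T$ be even. Suppose that each key is encoded by one fixed map and that the values are stored exactly. Distortion at most $1/2$ on all caches with $\|k_i\|\le\Lambda$ requires at least $\log\Lambda-C$ bits per key channel.*

*Proof.* Let $k,k'\in\Lambda\mathbb B$ have the same encoding, and let $v$ be a unit vector. Give half of the tokens the pair $(k,v)$ and the other half $(k',-v)$. Then $o(q)=v\tanh((k-k')\cdot q/2)$. Exchanging $k$ and $k'$ negates $o$ without changing the stored data. Hence $\mathbb E\|o\|^2\le1/2$, which forces $\|k-k'\|\le C$. By volume, the map takes at least $(\Lambda/C)^d$ values. ∎

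**Proposition 2 (Covariance does not determine the rate).** *For even $d$, there is a query distribution with mean zero and identity covariance for which $B^\star(D)\ge Td\,(\frac38\log T-2)$ whenever $D\le2^{-8}$.*

*Proof.* Split $\mathbb R^d$ into $d/2$ coordinate planes, and place a centered regular $T$-gon of radius $\sqrt d$ in each. Let $\mu$ be uniform on these $n=Td/2$ points. In each plane, assign the vertices bijectively to the tokens. Let $k_i$ be $\beta$ times the sum of the vertices assigned to $i$. As $\beta\to\infty$, every query attends only to its assigned token.

By volume, we can fix $1/4$-separated values. Decoding a codeword to the nearest value then recovers the assignment with at most $64Dn\le n/4$ errors. So one codeword serves at most $2^nT^{n/4}$ of the $(T!)^{d/2}\ge(T/e)^n$ assignments. ∎

## VII. Limitations and Future Work

Theorem 1 is an information-theoretic result for one head and a known query distribution. The encoder sees the whole cache, and we do not claim that it is efficient. Its constants are not optimized, so (1) is a scaling law and does not predict practical bit-widths.

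The hard caches in the converse have keys of widely different norms, and the caches of a trained model may be cheaper. Natural next questions are whether a polynomial-time or online code attains (1), and whether the term $\log b$ can be removed.

## Appendix

### A. Proof of Theorem 2 and the Upper Bound in Theorem 1

**Proof of Lemma 1.** Rescale $u$ and $h$ so that $\tau=1$. It suffices to cover those $u$ that also satisfy $\lambda(u)\le2\ell$. Indeed, we can apply that case to $2^j\ell$ for each $j\ge0$ and sum the factors $4^{-j}$.

*Step 1: Each point has a large neighborhood in a fixed set.* Let $\varphi(z)=1/(1+e^{-z})$, let $s=24\kappa\ell$, and define
$$
\mathcal V=\Big\{v:\int\varphi(v\cdot q+h)\,d\nu\le s,\quad\int\varphi'(v\cdot q+h)\,d\nu\ge\ell/30\Big\}.
$$
Let $\chi$ be uniform on $\frac12\mathbb B$. For $\|q\|\le\sqrt d$ we have $\mathbb Ee^{\chi\cdot q}\le e^{1/8}<2$ and $\mathbb E|\chi\cdot q|\le1/2$.

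Since $\varphi(z+z')\le\mathbf 1\{z>0\}+e^{-|z|}e^{z'}$, the first integral at $v=u+\chi$ has mean at most $r(u)+2\lambda(u)\le6\kappa\ell$. It is therefore at most $s$ with probability at least $3/4$.

Since $\varphi'(z)\ge e^{-|z|}/4$, Jensen's inequality bounds the second integral below by $\frac14\lambda(u)e^{-\langle|\chi\cdot q|\rangle}$. The brackets denote the average under $e^{-|u\cdot q+h|}\nu/\lambda(u)$. This average is at most $2$ with probability at least $3/4$, and $4e^2<30$.

Hence $\mathcal V$ contains at least half of the ball $u+\frac12\mathbb B$.

*Step 2: A lower bound on a Jacobian.* Define
$$
M(v)=\int q\,\varphi(v\cdot q+h)\,d\nu,\qquad\nabla M(v)=\int qq^\top\varphi'(v\cdot q+h)\,d\nu .
$$
The Jacobian is positive definite everywhere, so $M$ is injective.

For $v\in\mathcal V$, put $m=\int\varphi'(v\cdot q+h)\,d\nu$. Then $\nabla M(v)/m$ is the second-moment matrix of a probability density bounded by $2^{\gamma d}/m$. The entropy of this density is at least $\ln(m2^{-\gamma d})$. By the Gaussian maximum-entropy bound [3], it is at most $\frac12\ln\det(2\pi e\,\nabla M(v)/m)$. Thus
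$$
\det\nabla M(v)\ge(\ell/30)^{d+2}(2\pi e\,4^\gamma)^{-d}. \tag{4}
$$

*Step 3: An upper bound on the image.* The set $M(\mathcal V)$ lies in the convex set
$$
Z=\Big\{\int qf\,d\nu:\ 0\le f\le1,\ \int f\,d\nu\le s\Big\}.
$$
Put $E=\ln(e+W/\ell)$ and $t=\sqrt{2dE}$. For a standard Gaussian vector $\xi$,
$$
\mathbb E\sup_{z\in Z}\xi\cdot z\le ts+\int\mathbb E(\xi\cdot q-t)_+\,d\nu\le ts+W\sqrt d\,e^{-E}\le3s\sqrt{dE}.
$$
Since $\mathbb E\|\xi\|\ge\sqrt d/2$, Urysohn's inequality gives $\operatorname{vol}Z\le(6s\sqrt E)^d\operatorname{vol}\mathbb B$. By (4) and a change of variables,
$$
\operatorname{vol}\mathcal V\le\ell^{-2}(C4^\gamma\kappa\sqrt E)^d\operatorname{vol}\mathbb B .
$$
By Step 1, a $1$-separated set of admissible points has at most $2^{d+1}\operatorname{vol}\mathcal V/\operatorname{vol}\mathbb B$ elements. A maximal such set gives the cover. ∎

**Proof of Lemma 2.** Every one-dimensional marginal of $\mu'$ has density at most $H=2^{\gamma d}(2\sqrt d)^d$, and $g_i-g_j$ has density at most $1/4$. So for all $u$ and $t>0$,
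$$
\mathbb P\big(|u\cdot q+g_i-g_j|\le t\max(1,\|u\|)\big)\le2Ht .
$$
Let $n=\lceil16HT^2\sqrt d/\varepsilon\rceil$. Let $\bar x$ be $x$ with each coordinate rounded to the nearest multiple of $1/n$. This changes $s_i-s_j$ by at most $2\sqrt d\max(1,\|k_i-k_j\|)/n$.

Hence, for any fixed key matrix, all score differences have the same nonzero sign at $x$ and at $\bar x$, except with probability $\varepsilon/4$. Also, all coordinates of $x$ lie in $[-n,n]$, except with probability $2Te^{-n}\le\varepsilon/2$.

Now require of a new key matrix $K'$ every inequality $s_i(\bar x)\ge s_j(\bar x)$ that $K$ satisfies at a grid point in this box. This is a feasible linear system in $N=Td$ unknowns. After multiplication by $n$, its coefficients are integers of size at most $2n^2$. By Cramer's rule, it has a solution with entries of size at most $N!\,(2n^2)^N$.

Outside the exceptional events for $K$, for $K'$ and for the box, the two matrices order the scores identically. Finally, $\log T\le d$ shows that the iterated logarithm of the norm bound is at most $Cd(1+\gamma)$. ∎

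**Proof of Lemma 3.**

*Step 1: Scales.* For an ordered pair $e=(i,j)$, put
$$
\lambda_e(\tau)=\mathbb E\,w_e\,e^{-|s_i-s_j|/\tau},\qquad r_e=\mathbb E\,w_e\mathbf 1\{s_i>s_j\},\qquad\ell_e=\delta\Big(\frac{\mathbb Ew_e}{W}+\frac1{T^2}\Big),
$$
with $0/0=0$. The numbers $\ell_e$ are shared. Let $\tau_e$ be the largest integer power of two such that $\tau_e\le\bar\rho$ and
$$
\lambda_e(\tau_e)\le\ell_e+r_e/\kappa . \tag{5}
$$
The density bound for $g_i-g_j$ gives $\lambda_e(\tau)\le T^3\tau/2$, while $\ell_e\ge T^{-6}$. So $\tau_e$ exists and is at least $T^{-10}$.

Regard the ordered pairs as the edges of a multigraph on $A$, and take a minimum spanning tree for the weights $\tau_e$. Let $\rho_{ij}$ be the largest weight on the tree path from $i$ to $j$. Minimality gives $\rho_{ij}\le\tau_{(i,j)}$. Since $\lambda_e$ is nondecreasing, summing (5) proves (2).

Sending the tree and the exponents of its weights costs at most $Cd(1+\gamma)$ bits per edge.

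*Step 2: Rounding.* For a power of two $\rho$, delete the tree edges heavier than $\rho$, and let $\pi_\rho(i)$ be the smallest index in the component of $i$. Each token $j\ne\min A$ has a unique *level* $\rho$ with $\pi_{\rho/2}(j)=j\ne\pi_\rho(j)$. Call $\pi_\rho(j)$ its parent.

Round $k_j-k_{\pi_\rho(j)}$ to the lattice $\Gamma_\rho=(\eta\rho/\sqrt d)\mathbb Z^d$. Each coordinate is rounded up or down, independently and without bias. Set $\hat k_{\min A}=0$, and obtain $\hat k_j$ by adding the rounded difference to the reconstruction of its parent.

A rounding error of level $\rho$ has norm at most $\eta\rho$. By Hoeffding's lemma, its inner product with $q$ is sub-Gaussian with variance proxy $\eta^2\rho^2/4$.

The parent chains of $i$ and $j$ meet after links of level at most $\rho_{ij}$, and levels strictly increase along each chain. The error in $\hat k_i-\hat k_j$ is therefore a signed sum of independent rounding errors, with at most two of each level $\rho\le\rho_{ij}$. Summing the geometric series proves (3). It also bounds the norm of this error by $4\rho_{ij}$.

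*Step 3: Transmission.* We send $\hat k_i-\hat k_j$ for the tree edges $e=(i,j)$, in increasing order of their weight $\rho=\tau_e$.

The encoder first names a ball of radius $2\rho$ containing $k_i-k_j$. If $\rho=\bar\rho$, the ball around zero suffices. Otherwise, maximality in (5) gives $\lambda_e(2\rho)>\ell_e+r_e/\kappa$. Apply Lemma 1 at radius $2\rho$ to the shared law of $(q,g_i-g_j)$ under $w_e\,d\mathbb P$. Its $q$-density is at most $2^{(\gamma+3)d}$. Moreover, $\ell_e^{-2}\le2^{12d}$ and $\mathbb Ew_e/\ell_e\le W/\delta$. Naming the ball thus costs at most
$$
d\,\big[\log\kappa+\tfrac12\log\ln(e+W/\delta)+C(1+\gamma)\big]
$$
bits.

Let $i'=\pi_{\rho/2}(i)$ and $j'=\pi_{\rho/2}(j)$. The lighter edges already determine $\hat k_i-\hat k_{i'}$ and $\hat k_j-\hat k_{j'}$. Each of $i',j'$ is either $\pi_\rho(i)$ or a child of it with level $\rho$, so $\hat k_{i'}-\hat k_{j'}\in\Gamma_\rho$.

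Hence $\hat k_i-\hat k_j$ lies in a known coset of $\Gamma_\rho$, within $6\rho$ of the center of the named ball. There are at most $(C/\eta)^d$ such points, and the encoder names the correct one. ∎

**Proof of Lemma 4.** Apply Lemma 3 with $w_{ij}=\omega\mathbf 1\{i,j\in S\}$ and $\eta=1$, so that $W\le\kappa\delta$. Let $J$ maximize $\hat s_i$ over $S$.

An error requires $i,j\in S$ with $s_i>s_j$ and $z_j-z_i\ge s_i-s_j$. By (3), the rounding causes this with probability at most $e^{1/2}e^{-|s_i-s_j|/\rho_{ij}}$. By (2), the weighted error has mean at most $3e^{1/2}\delta<5\delta$. Fix a rounding that does at least this well. ∎

**Proof of Lemma 5.** Replace $S(x)$ by the empty set whenever $|S(x)|>L/\varepsilon$. This happens with probability at most $\varepsilon$. Put $\omega=1+|S|/L$, so that $\mathbb E\omega\le2$.

*Step 1: Anchors.* Make each token an anchor independently with probability $1/m$. Let $N(x)$ count the tokens of $S(x)$ that beat all anchors in $S(x)$. For each $x$, this count is dominated by a geometric variable of mean less than $m$. By Markov's inequality, some anchor set $A$ satisfies
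$$
|A|\le3T/m,\qquad\mathbb E\,\omega N\le6m .
$$
Send $A$ using $T$ bits.

*Step 2: A reference token.* Apply Lemma 4 to the list $S\cap A$, with weight $\omega|S|$, $\delta=1$ and $\kappa=2(L/\varepsilon)^3$. This costs $C|A|d(m+\gamma)\le CTd(1+\gamma)$ bits.

If the resulting $J$ is the best anchor in $S$, then $N$ tokens of $S$ beat it. Otherwise at most $|S|$ do. Integrating over the event that $J$ is defined,
$$
\mathbb E\,\omega\,|\{i\in S:s_i>s_J\}|\le6m+5\le9m .
$$

*Step 3: Comparison with the reference.* Apply Lemma 3 to all tokens, with
$$
w_{ij}=\omega\mathbf 1\{i\in S,\ J=j\},\qquad\kappa=1,\qquad\delta=9m,\qquad\eta=(2\ln(1/\varepsilon))^{-1/2}.
$$
Since $W\le2L/\varepsilon$, the cost is within the stated budget. Define
$$
S'=\{J\}\cup\{i\in S\setminus\{J\}:\hat s_i\ge\hat s_J-\rho_{iJ}\},
$$
and put $S'=S$ if $S$ contains no anchor. In that case $|S'|=N$.

If $I\in S$, it is discarded only when $z_J-z_I>\rho_{IJ}$. By (3), this has probability at most $e^{-1/(2\eta^2)}=\varepsilon$. A token with $s_i<s_J$ is retained with probability at most $e^{3/2}e^{-|s_i-s_J|/\rho_{iJ}}$. By (2), the average of $\mathbb E\,\omega|S'|$ over the rounding is at most
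$$
6m+2+9m+27e^{3/2}m\le Cm .
$$
By Markov's inequality, some rounding is within a factor of three of both averages. Fix it. The three claims now follow, since $|S'|\le\omega|S'|$ and $|S'|^2\le L\omega|S'|$. ∎

**Proof of Theorem 2.** Follow Algorithm 1. The first screening has $m=\log(T/\varepsilon)\le5\log T$ and gives $\mathbb E|S_1|\le C\log T$. The next two have $m\le Cb$. They give $\mathbb E|S_2|\le Cb$ and then $\mathbb E|S_3|^2\le Cb^2$. Together the screenings cost
$$
Td\,\big[\tfrac12\log\log T+C(\log b+\gamma)\big]
$$
bits.

Apply Lemma 4 to $S_3$ with $\omega=1$, $\delta=\varepsilon$ and $\kappa=Cb^2/\varepsilon$. This costs $Td\,[\log(1/D)+C(\log b+\gamma)]$ bits. Put $J=1$ when $S_3$ is empty. The rule $J$ differs from the original winner with probability at most $\varepsilon+12\varepsilon+5\varepsilon=18\varepsilon$.

For each message sequence that occurs, place one key matrix producing it in $\mathcal K$. Two matrices with the same messages have the same rule $J$. Their winners therefore differ with probability at most $36\varepsilon\le D/32$. Given $q$, the two winners form a coupling of the two attention distributions, so this probability bounds the expected total variation distance. ∎

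**Proof of the upper bound in Theorem 1.** The net for the values costs $d_v(b_V+C)$ bits per token. The decoded cache satisfies $\|o-\hat o\|\le\|a-\hat a\|_1+\sqrt{D/8}$. Hence
$$
\mathbb E_{\mu'}\|o-\hat o\|^2\le4\,\mathbb E_{\mu'}\|a-\hat a\|_1+D/4\le D/2 .
$$
The rest of $\mu$ has mass $D/8$ and contributes at most $D/2$. ∎

### B. Proof of the Lower Bound in Theorem 1

The main term of (1) is at most $(d+d_v)b$. We may therefore assume that
$$
\gamma\le b/24,\qquad D\le2^{-20},\qquad b\ge b_0
$$
for a large absolute constant $b_0$. Otherwise the remainder absorbs the main term. In particular, $T$ is large.

**Step 1: An affine chart.** Put $\alpha=2^{-\gamma}/20$. The density bound gives $\mu'(\|q\|<2\alpha\sqrt d)\le2^{-d}$. For every other $q$ in the support, a vector $u_0\sim N(0,I/d)$ satisfies $\alpha\le u_0\cdot q\le1$ with probability at least $0.149$.

We can thus fix $u_0$ so that the restriction $\mu_0$ of $\mu'$ to $\{\alpha\le u_0\cdot q\le1\}$ has mass at least $1/8$. Put $p=1/(16T)$.

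**Lemma 6 (Halfspaces with a heavy boundary layer).** *Let $\nu\le\mu_0$ have mass at least $1/16$, and let $0<\zeta\le\min(1,2^{b/2}D)$. Put $\tau=C_116^\gamma\zeta\sqrt{d/\log T}$, where $C_1$ is a suitable absolute constant. There is a random vector $u$ such that, almost surely,*
$$
\nu(u\cdot q>0)=p,\qquad\nu(0<u\cdot q\le\tau)\ge\zeta p/8 .
$$
*Moreover, $u$ lies in any given ball of radius $\tau$ with probability at most $(8/\zeta)(C\tau/\sqrt d)^{d-1}$.*

*Proof.* Write $y=q/(u_0\cdot q)$, so that $\|y\|\le Y:=\sqrt d/\alpha$. For $\xi\sim N(0,I)$ define
$$
t(\xi)=\inf\{t:\nu(\xi\cdot y>t)\le p\},\qquad f_y(\xi)=\xi\cdot y-t(\xi).
$$
The function $t$ is $Y$-Lipschitz. Since $\nu$ has a density, $\nu(f_y(\xi)>0)=p$ almost surely. Since $2p<1/16$, we have $t(\xi)+t(-\xi)\ge0$, and so $\mathbb Et\ge0$.

We first show that
$$
\mathbb Et\ge t_0:=c\,4^{-\gamma}\sqrt{d\log T}. \tag{6}
$$
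Draw $n=\lceil T^{1/4}\rceil$ points $q_j$ independently from the normalization of $\nu$, and let $y_j$ be their images. If $\|y_j-y_l\|\le r$, then $q_l$ is within $r$ of the line spanned by $q_j$. By volume, this has probability at most $16\cdot2^{\gamma d}(Cr/\sqrt d)^{d-1}$. For $r=c4^{-\gamma}\sqrt d$, this is at most $T^{-2}$.

The $y_j$ are thus $r$-separated with probability at least $1/2$. Their expected Gaussian maximum is always nonnegative. Sudakov's inequality gives
$$
cr\sqrt{\log T}\le\mathbb E\max_j\xi\cdot y_j\le\mathbb Et+n\,\mathbb E(f_{y_1})_+\le\mathbb Et+nT^{-1/2}(2Y+\mathbb Et).
$$
The last step uses Cauchy–Schwarz, $\mathbb P(f_{y_1}>0)\le1/T$ and $\operatorname{Var}t\le Y^2$. Since $Y\le C8^\gamma r\le CT^{1/4}r$, the right side is at most $2\mathbb Et+Cr$. This proves (6).

Put $\sigma=\zeta/t_0$, and choose $C_1$ so that $\tau=2\sigma Y^2$. Since $f_y$ is $2Y$-Lipschitz, $f_y(\xi)>\tau$ implies $f_y(\xi-\sigma y)>0$. A Gaussian change of variables gives
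$$
\mathbb P(f_y>\tau)\le\mathbb E\,\mathbf 1\{f_y>0\}\,e^{-\sigma\xi\cdot y-\sigma^2\|y\|^2/2}\le\mathbb E\,\mathbf 1\{f_y>0\}\,e^{-\sigma t(\xi)} .
$$
Integrating against $\nu$ and using concentration,
$$
\mathbb E\,\nu(f_y>\tau)\le p\,e^{-\sigma t_0+\sigma^2Y^2/2}\le p\,e^{-\zeta/2}.
$$
The last step holds because $t_0^2/Y^2=c\,64^{-\gamma}\log T\ge c\,2^{3b/4}D\ge\zeta$.

The layer mass $\nu(0<f_y\le\tau)$ therefore has mean at least $\zeta p/4$, and it never exceeds $p$. So it is at least $\zeta p/8$ with probability at least $\zeta/8$. Condition $\xi$ on this event and set $u=\xi-t(\xi)u_0$.

We have $u\cdot q=(u_0\cdot q)f_y(\xi)$ with $0<u_0\cdot q\le1$, which gives both mass statements. The vectors $u$ and $\xi$ have the same projection onto $u_0^\perp$, which gives the bound for balls. ∎

**Step 2: Random caches.** Set
$$
\theta=\max(1/b,\,2^{19}D),\qquad\zeta=\frac{2^{19}D}{\theta},\qquad\ell=\frac{\zeta p}{32}=\frac{2^{10}D}{\theta T}.
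$$
Then $\theta\le1/2$ and $D\le\zeta\le\min(1,2^{19}bD)$, so Lemma 6 applies.

For $i=1,\dots,T-1$, draw $u_i$ from Lemma 6, with $\nu$ equal to the restriction of $\mu_0$ to $\{u_j\cdot q\le0\text{ for all }j<i\}$. This measure has mass at least $1/8-Tp=1/16$. Let $I(q)$ now denote the first $i$ with $u_i\cdot q>0$, or $T$ if there is none. For $i<T$,
$$
\mu_0(I=i)=p,\qquad\mu_0(I=i,\ 0<u_i\cdot q\le\tau)\ge4\ell . \tag{7}
$$

Since $2^{d_v}\ge T$, there are $1/4$-separated points $c_1,\dots,c_T$ in the ball of radius $1/2$ in $\mathbb R^{d_v}$. Draw each $v_i$ independently and uniformly from the ball of radius $1/16$ around $c_i$.

Take the keys $k_i=\beta^{T-i}u_i$ for $i<T$, and $k_T=0$. As $\beta\to\infty$, the output converges almost everywhere to $v_{I(q)}$.

Fix a $B$-bit code of distortion $D$. It is finite, so one codeword serves a sequence of $\beta$ tending to infinity. By Fatou's lemma, almost every realization has a codeword with
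$$
\int\|\hat o-v_I\|^2\,d\mu_0\le2D . \tag{8}
$$

**Step 3: A codeword locates most tokens.** Let $\hat I(q)$ be the index of the center nearest to $\hat o(q)$, and let $\hat\nu_i$ be the restriction of $\mu_0$ to $\{\hat I=i\}$. These objects depend only on the codeword. Wherever $\hat I\ne I$, we have $\|\hat o-v_I\|\ge1/16$.

Let $\Delta_i$ be the integral in (8) restricted to $\{I=i\}\cup\{\hat I=i\}$, so that $\sum_i\Delta_i\le4D$. Call $i<T$ *good* if $\Delta_i\le4D/(\theta T)$. At least $(1-\theta)T-1$ tokens are good.

For a good token, the sets $\{I=i\}$ and $\{\hat I=i\}$ differ in $\mu_0$-mass by at most $256\Delta_i\le\ell$. By (7), the mass of $\hat\nu_i$ lies in $[p/2,2p]$, and
$$
\hat\nu_i(u_i\cdot q<0)\le\ell,\qquad\int e^{-|u_i\cdot q|/\tau}\,d\hat\nu_i\ge3\ell/e\ge\ell .
$$
Apply Lemma 1 to $\hat\nu_i$ and $-u_i$, with $h=0$ and $\kappa=1$. Since $2p/\ell\le C/D$, it places $u_i$ in a union of at most $\ell^{-2}(C4^\gamma\sqrt b)^d$ balls of radius $\tau$. This union depends only on the codeword and on $i$.

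The value is located as well. On $\{\hat I=i\ne I\}$,
$$
\|\hat o-v_i\|\le\|\hat o-v_I\|+1/8\le3\|\hat o-v_I\| .
$$
Hence $\int\|\hat o-v_i\|^2\,d\hat\nu_i\le9\Delta_i$. By Jensen's inequality, $v_i$ is within $C\sqrt{bD}$ of the $\hat\nu_i$-average of $\hat o$.

**Step 4: Counting.** For each codeword and each $i<T$, Step 3 defines a set $\mathcal P_i$ that contains $(u_i,v_i)$ whenever $i$ is good. Take $\mathcal P_i$ empty if the mass of $\hat\nu_i$ is outside $[p/2,2p]$.

Given the earlier tokens, Lemma 6 bounds the probability that $(u_i,v_i)\in\mathcal P_i$ by
$$
\ell^{-2}(C4^\gamma\sqrt b)^d\cdot\frac8\zeta\big(C16^\gamma b\,2^{-b}\big)^{d-1}\cdot\big(C\sqrt{bD}\big)^{d_v}.
$$
We have $\ell\ge T^{-2}$, $\zeta\ge1/T$ and $b\le2\log T\le2d$. This product is therefore at most $2^{-Q}$, where
$$
Q=d\,b_K+d_v\,b_V-C(d+d_v)(\log b+\gamma).
$$
We may assume $Q>0$, since otherwise there is nothing to prove.

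For almost every realization, some codeword has at least $(1-\theta)T-1$ tokens in their sets $\mathcal P_i$. A union bound over codewords and subsets of tokens, with successive conditioning, gives
$$
1\le2^B\cdot2^T\cdot2^{-((1-\theta)T-1)Q}.
$$
Thus $B/T\ge Q-(\theta+1/T)Q-1$. Since $Q\le(d+d_v)b$, $b\le T$ and $\theta b\le1+CDb$, we conclude that
$$
\frac BT\ge d\,b_K+d_v\,b_V-C(d+d_v)(\log b+\gamma+Db).
$$
This completes the proof of Theorem 1. ∎
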